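# MINIMAX REGRET OF CALIBRATED PREFERENCE BANDITS IN EVERY DIMENSION AND AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In context-aware preference bandits, a learner chooses among $K$ arms with unknown $d$-dimensional parameters and receives logistic ratings or comparisons under a known, unbounded affine calibration. Existing regret bounds add to $\sqrt{dKT}$ an initialization term with a large polynomial dependence on $d$ and $K$. We determine the minimax regret of both protocols, up to logarithmic factors, simultaneously for all $d$, $K$ and $T$. For comparisons it is $\min\{T,\sqrt{dKT},\sqrt K\,T^{3/4}\}$, so no initialization term is needed. For ratings it is the same when the calibration tail index $\rho$ is at least $1$. When $\rho<1$, we reduce the coefficient of $T^{1/(1+\rho)}$ from $(dK)^{5\rho/(2(1+\rho))}$ to at most $(dK)^{\rho/(1+\rho)}$ and find its exact order. There is a second transition at $\rho=1/3$, below which the minimax regret stops growing polynomially with $d$ once $d\ge K$. The upper bounds hold with high probability for arbitrary oblivious contexts and require no knowledge of the tails. The lower bounds use i.i.d. contexts.

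## 1 INTRODUCTION

A system that learns from human feedback faces users whose standards change with the situation. Anonymous (2026) model this by passing the linear utility of each arm through a context-dependent scale and offset before a logistic response is drawn. Rare extreme calibrations then make the response almost deterministic, although a wrong choice remains costly.

Under exponential tail conditions, their algorithm BinPilot achieves (their Theorem 3.2)

$$
\begin{aligned}
\mathrm{Reg}_{\rm pt}(T)&\le\widetilde O\Big(\sqrt{dKT}+(dK)^{\frac{5\rho}{2(1+\rho)}}T^{\frac1{1+\rho}}\Big),\\
\mathrm{Reg}_{\rm pr}(T)&\le\widetilde O\Big(\sqrt{dKT}+d^{\frac{5\rho'+2}{2(2+\rho')}}K^{\frac{5\rho'+4}{2(2+\rho')}}T^{\frac1{2+\rho'}}\Big)
\end{aligned}\tag{1}
$$

for pointwise ratings and pairwise comparisons, where $\rho$ and $\rho'$ are tail indices. The rates in $T$ are optimal when $d$ and $K$ are fixed. However, the pointwise bound is sublinear only for $T\gg(dK)^{5/2}$. The second pairwise term exceeds the first until $T=d^4K^{4+2/\rho'}$.

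We close these gaps. Our contributions are the following.

- **Pointwise ratings.** We prove matching upper and lower bounds for all $d,K,T$ and every $\rho>0$. For $T\ge d\max\{d,K\}$, the minimax regret has the following order, up to logarithms.

| Tail index | $d\le K$ | $d\ge K$ |
|---|---|---|
| $\rho\ge1$ | $\sqrt{dKT}$ | $\sqrt{dKT}$ |
| $1/3\le\rho<1$ | $(dK)^{\frac\rho{1+\rho}}T^{\frac1{1+\rho}}$ | $\sqrt K\,d^{\frac{3\rho-1}{2(1+\rho)}}T^{\frac1{1+\rho}}$ |
| $\rho<1/3$ | $(dK)^{\frac\rho{1+\rho}}T^{\frac1{1+\rho}}$ | $K^{\frac{2\rho}{1+\rho}}T^{\frac1{1+\rho}}$ |

- **Pairwise comparisons.** The minimax regret is $\min\{T,\sqrt{dKT},\sqrt K\,T^{3/4}\}$, up to logarithms, for every tail rate. The $\widetilde O(\sqrt{dKT})$ bound also holds under a finite moment condition in place of exponential tails.
- **One framework (BinCascade).** Both upper bounds come from one elimination scheme with two modes. In one mode, the estimators answer accurately or abstain. In the other, the total weight of their large errors is only logarithmic in $d$ and $T$.

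These results concern statistical complexity. Our estimators take exponential time to evaluate directly, the logarithmic factors are large, and we report no experiments.

**Comparison with related work.** The closest work is Anonymous (2026), from which we take the model, the feature representation and the binning of rounds. To compare with general results, write $D=dK$ and let $\kappa$ be the largest inverse slope of the link, which here can be polynomial in $T$. Bae & Lee (2026) obtain $\widetilde O(\kappa\sqrt{DT}+(\kappa D)^{5/2})$ reward regret for finite-armed logistic bandits. For linear dueling bandits, Zhang et al. (2026) and Ben Yahmed et al. (2026) obtain a $\kappa$-free leading term $D\sqrt T$, with additive terms of order $\kappa^2D^2$ and $\kappa D^3$, respectively. Reductions to regression (Foster & Rakhlin, 2020; Saha & Krishnamurthy, 2022) give $K\sqrt{dT}$ even at constant $\kappa$. Dimension-free $T^{3/4}$ rates go back to Abe & Long (1999), for linear rewards with one shared unit-norm parameter. Here the concatenated parameter has norm of order $\sqrt K$.

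Several of our tools have earlier sources. Separating the data of different accuracy levels is due to Auer (2002), and prediction with abstention follows Li et al. (2008). Our ratio estimator uses the exponential-family identity behind the formula of Robbins (1956). Bounding the distance between a law and its translate by an entropy increment is a technique from random walks (Erschler & Karlsson, 2010; Benjamini et al., 2015). The mixture bound is that of Yang & Barron (1999). The lower bound adapts the constructions of Auer et al. (2002) and Chu et al. (2011). We prove each statement in the form needed.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\sigma(u)=1/(1+e^{-u})$. Vector norms are Euclidean, $e_i$ is a standard basis vector, and $\varphi_\lambda$ is the density of $\mathcal N(0,\lambda I)$. We write $\mathrm{kl}(u,v)$ for the KL divergence from $\mathrm{Bernoulli}(\sigma(u))$ to $\mathrm{Bernoulli}(\sigma(v))$. The notation $O(\cdot)$ hides absolute constants. The notation $\widetilde O(\cdot)$ also hides a fixed power of $\log(dKT/\delta)$ and constants depending on the model parameters $L,S,a,b,C_\alpha,C_\beta$ below.

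### 2.1 Problem Setup

**Scores and feedback.** There are $K\ge2$ arms with unknown parameters $\theta_i^\star\in\mathbb R^d$, where $\|\theta_i^\star\|\le S$. In round $t\in[T]$ the learner sees a context $z_t$ with $\|z_t\|\le L$, a sensitivity $\alpha_t>0$ and an offset $\beta_t$. It knows $L$, $S$ and $T$. Arm $i$ has score
$$s_{t,i}=\alpha_t\langle z_t,\theta_i^\star\rangle+\beta_t .$$
A rating of arm $a_t$ is $\mathrm{Bernoulli}(\sigma(s_{t,a_t}))$. A comparison of $(a_t,b_t)$ is $\mathrm{Bernoulli}(\sigma(s_{t,a_t}-s_{t,b_t}))$. Repeated pairs are allowed, and the learner can simulate their response with a fair coin.

**Objective.** With $s_t^\star=\max_is_{t,i}$, the regrets are
$$\mathrm{Reg}_{\rm pt}(T)=\sum_{t}(s_t^\star-s_{t,a_t}),\qquad \mathrm{Reg}_{\rm pr}(T)=\sum_t\Big(s_t^\star-\tfrac12(s_{t,a_t}+s_{t,b_t})\Big).$$
We call $s_t^\star-s_{t,i}$ the gap of arm $i$.

**Assumption 2.1 (Oblivious contexts).** The sequence $(z_t,\alpha_t,\beta_t)_{t\le T}$ is independent of the learner's randomization and of the feedback noise.

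This includes the setting of Anonymous (2026), where contexts are i.i.d. and the calibration is a function of the context history and its length. In the upper bounds we condition on the whole sequence.

**Assumption 2.2 (Tails; Anonymous, 2026).** There are $a,b>0$, $C_\alpha>1$ and $C_\beta\ge1$ such that, for all $x\ge0$,
$$|\{t:\alpha_t\ge x\}|\le C_\alpha Te^{-ax},\qquad|\{t:|\beta_t|\ge x\}|\le C_\beta Te^{-bx}.$$

The indices in (1) are $\rho=(LS/a+1/b)^{-1}$ and $\rho'=a/(2LS)$. Our rates are expressed through
$$\Phi(n,\kappa)=\min\big\{n,\ \sqrt{\kappa dKn},\ \kappa^{1/4}K^{1/2}n^{3/4}\big\},\qquad \Psi_\rho(T)=\sup_{0<n\le T}\Phi\big(n,(T/n)^{1/\rho}\big).$$
The quantity $\Phi(n,\kappa)$ will be the cost of $n$ rounds with inverse slope $\kappa$. The tails allow $n$ rating rounds to have $\kappa\approx(T/n)^{1/\rho}$.

## 3 THE ALGORITHMS

### 3.1 The common framework

Let $\Theta=(\theta_1^\star,\dots,\theta_K^\star)/S$, so that $\|\Theta\|^2\le K$. A *query* $q=(x,y)$ is a possible rating or comparison, encoded as in Table 1. Its logit is $s_q=\langle x,\Theta\rangle+y$.

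*Table 1: Queries and hardness.*

| Query | $x$ | $y$ | Hardness $h_t$ |
|---|---|---|---|
| Rating of $i$ | $S\alpha_t\,e_i\otimes z_t$ | $\beta_t$ | $LS\alpha_t+\lvert\beta_t\rvert$ |
| Comparison $(i,j)$ | $S\alpha_t(e_i-e_j)\otimes z_t$ | $0$ | $2LS\alpha_t$ |

Round $t$ belongs to bin $m=1+\lfloor h_t\rfloor$, and bins are run separately. In bin $m$, every query has $\|x\|\le m$ and $|s_q|<m$, and every gap is at most $2m$. Set
$$\iota=\iota_m=\lceil C_0\log(dKTm/\delta)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Score estimation.** An estimator draws $G\sim\mathcal N(0,\lambda I)$ once. From its samples $(x_j,y_j,R_j)_{j\le N}$, it forms
$$U=G+\sum_jR_jx_j,\qquad M(u)=\sum_{r\in\{0,1\}^N}e^{\sum_jr_jy_j}\,\varphi_\lambda\Big(u-\sum_jr_jx_j\Big).$$
For a query $(x,y)$ and an integer $k\ne0$, define
$$g_k=y+\frac1k\log\frac{M(U-kx)}{M(U)}.$$
We use three kinds of estimator. Each has a tolerance $\eta\in(0,1]$ and a *budget* $W$.

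1. **Certifier.** Take $\lambda=e^{-2\iota}/K$ and $k=\lceil(\iota+2)/\eta\rceil$. Answer $g_k$ if $g_{-k}-g_k\le2/k$, and abstain otherwise. The budget is $W=dK\iota^3/\eta^2$.
2. **Smoothed predictor.** Take $\lambda=16m^2\iota/\eta^2$ and answer $g_1$. The budget is $W=Km^2\iota/\eta^2$.
3. **Mixture predictor.** Put the uniform prior on a smallest $1/(mT)$-net of the ball of radius $\sqrt K$ in $\mathbb R^{dK}$. Answer the logit of the posterior predictive probability. The budget is $W=dK\iota$.

Let $F(u)=2\arcsin\sqrt{\sigma(u)}$, so that $F'=\sqrt{\sigma'}$. The *loss* on a query $q$, used only in the analysis, is
$$\mathcal L(q)=\begin{cases}\sigma'(s_q)\,\mathbf 1\{\text{abstain}\}&\text{for a certifier},\\ \big(F(\hat s)-F(s_q)\big)^2\,\mathbf 1\{|\hat s-s_q|>\eta\}&\text{for a predictor answering }\hat s.\end{cases}$$

**Action selection and sample assignment.** A *unit* with rate $p\in(0,1)$ consists of $32\iota+1$ independent copies of one estimator, each with its own samples. It is called with a list $Q$ of at most $K^2$ queries, and is skipped if the list is empty.

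The copies toss $\mathrm{Bernoulli}(p)$ coins in turn. The first to succeed *takes the round*: it plays a uniformly random query from $Q$ and stores the response, and the round ends. If no copy succeeds, the unit *reports* on all of $Q$. A predictor unit returns the median of its copies' answers. A certifier unit returns the answer of its first non-abstaining copy, and abstains if all copies do.

Our algorithms call their units in a fixed order, each at most once per round. Whether a unit is called, and with which list, depends only on the contexts and on earlier units. Under this condition we have the following guarantee, proved in Appendix A.

**Lemma 3.1 (Unit guarantees).** *Consider a unit that is available in a fixed set of at most $n\le T$ rounds of bin $m$. With probability at least $1-e^{-\iota/2}$:*

1. *If it is a certifier unit, every answer is within $\eta$ of the true logit.*
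2. *Summing over the rounds in which it reports,* $\displaystyle\sum_t\frac1{|Q_t|}\sum_{q\in Q_t}\mathcal L_t(q)=O(W/p)$.
3. *It takes $O(\iota(np+1))$ rounds.*

**Initialization.** The visits to each bin are divided into epochs of lengths $n=1,2,4,\dots$, and each epoch uses fresh units. Set $H=m$ for ratings and $H=4$ for comparisons, and put
$$\kappa=\kappa_m=4e^H,\qquad\varepsilon=\Phi(n,\kappa)/n .$$
Then $\sigma'\ge1/\kappa$ on $[-H,H]$. To *commit* to an arm means to play it, or its repeated pair, and discard the response.

If $\varepsilon=1$, commit to arm $1$ throughout the epoch. Otherwise the epoch is in *certified mode* if $\Phi(n,\kappa)=\sqrt{\kappa dKn}$, and in *smoothed mode* if not. Thus
$$\kappa dK=n\varepsilon^2\ \ \text{(certified)},\qquad\kappa K^2=n\varepsilon^4\ \ \text{(smoothed)}.\tag2$$
Let $J=\lceil\log_2(1/\varepsilon)\rceil$, $\eta_\ell=2^{-\ell}$ and $p_\ell=\varepsilon/(2\eta_\ell)$. For $\ell\le J$ we have $\eta_\ell>\varepsilon/2$, so $p_\ell<1$. Ties and arbitrary choices are resolved by least index.

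> **Algorithm 1: One round of BinCascade**
>
> 1. For ratings, set $\mathcal A_1=[K]$. For comparisons, obtain $\mathcal A_1$ from Algorithm 2.
> 2. For $\ell=1,\dots,J$, using separate units with tolerance $\eta_\ell$ and rate $p_\ell$:
>    - Form one query for each $i\in\mathcal A_\ell$: its rating, or its comparison with the first arm of $\mathcal A_\ell$.
>    - In certified mode, pass the queries through $\lfloor\log_2K\rfloor+1$ certifier units, giving each unit only the queries not yet answered. If a query remains, the round *stalls*: commit to an arm of $\mathcal A_\ell$ and end the round.
>    - In smoothed mode, give the queries to one smoothed predictor unit.
>    - Clip the answers to $[-H,H]$, call them $\hat s_i$, and set $\mathcal A_{\ell+1}=\{i\in\mathcal A_\ell:\hat s_i\ge\max_{j\in\mathcal A_\ell}\hat s_j-2\eta_\ell\}$.
> 3. Commit to an arm of $\mathcal A_{J+1}$.

### 3.2 Pointwise and pairwise algorithms

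Ratings need nothing further. For comparisons we must find a set $\mathcal A_1$ that contains an optimal arm and has only constant gaps, without paying for saturation.

All scores in a round lie in an interval of length $m$. Hence, among more than $2m$ arms, at least a $1/(2m)$ fraction of the pairs are close, and certifiers learn close pairs quickly. We use these pairs to merge the arms into at most $2m$ groups. A predictor with small average error then suffices to search among the group leaders.

> **Algorithm 2: Screening for comparisons** (all units have rate $\varepsilon$)
>
> 1. Make each arm $i$ the root of its own group, with relative score $o_i=0$.
> 2. **Merge** (certified mode only). Use up to $B=\lceil4m\log K\rceil$ certifier units with tolerance $1/(8B)$, stopping once at most $2m$ roots remain.
>    - Give the next unit all ordered pairs of distinct roots.
>    - Choose the root $j$ with the most answered pairs $(i,j)$.
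>    - For each such $i$, add the answer to the relative score of every member of its group, and merge that group into the group rooted at $j$.
> 3. In each group, let the *leader* be an arm of largest relative score. Write $\mathrm{ld}(i)$ for the leader of the group of $i$. Let $j$ be any leader.
> 4. **Climb.** Use up to $2m$ predictor units with tolerance $1/4$. They are mixture predictors in certified mode and smoothed predictors in smoothed mode.
>    - Give the next unit the pairs $(i,j)$ for all leaders $i$, obtaining answers $\hat s_{i,j}$.
>    - If some $\hat s_{i,j}>1$, replace $j$ by that $i$ and continue.
>    - Otherwise return $\mathcal A_1=\{i:\ o_i\ge o_{\mathrm{ld}(i)}-\tfrac14,\ \ \hat s_{\mathrm{ld}(i),j}\ge-1\}$. This set contains $j$, since $\hat s_{j,j}=0$.
> 5. If the climbing units run out, return $\{j\}$.

**Theorem 3.2 (Regret upper bounds).** *Let $\delta\in(0,1)$, and let $n_m$ be the number of rounds in bin $m$. Under Assumption 2.1, for either protocol, with probability at least $1-\delta$ the regret of BinCascade is*
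$$O\Big(\sum_{m:\,n_m\ge1}m^5\iota_m^6\,\Phi(n_m,\kappa_m)\Big).\tag3$$
*If Assumption 2.2 also holds, then on the same event, for all $d\ge1$, $K\ge2$ and $T\ge1$,*
$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\big(\Psi_\rho(T)\big),\qquad \mathrm{Reg}_{\rm pr}(T)\le\widetilde O\Big(\min\big\{T,\sqrt{dKT},\sqrt K\,T^{3/4}\big\}\Big).$$
*Explicitly,*
$$\Psi_\rho(T)=\begin{cases}\min\{T,\ \sqrt K\,T^{3/4},\ \sqrt{dKT}\},&\rho\ge1,\\ \min\{T,\ \sqrt K\,T^{3/4},\ V\},&1/3\le\rho<1,\\ \min\{T,\ V\},&\rho<1/3,\end{cases}\tag4$$
*where*
$$V=(dK)^{\frac\rho{1+\rho}}\,T^{\frac1{1+\rho}}\,\min\{1,K/d\}^{\frac{\min\{2\rho,\,1-\rho\}}{2(1+\rho)}}.$$

The proof is in Appendix B.

*Remark 3.1 (Size of the improvement).* In particular,
$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\Big(\sqrt{dKT}+(dK)^{\frac\rho{1+\rho}}T^{\frac1{1+\rho}}\Big),\qquad\mathrm{Reg}_{\rm pr}(T)\le\widetilde O\big(\sqrt{dKT}\big).$$
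For $\rho<1$, the pointwise gain is in the leading term and persists as $T\to\infty$. For example, at $\rho=1/3$ and $d\ge K$, the bound $(dK)^{5/8}T^{3/4}$ from (1) becomes $K^{1/2}T^{3/4}$.

*Remark 3.2 (Heavier tails).* For comparisons $\kappa_m$ is constant. Cauchy–Schwarz gives $\sum_mm^5\sqrt{n_m}=O\big((\sum_mm^{12}n_m)^{1/2}\big)$. Hence (3) is $\widetilde O(\sqrt{dKT})$ whenever $T^{-1}\sum_t\alpha_t^{12}$ is bounded, with no condition on the offsets.

**Theorem 3.3 (Regret lower bounds).** *Fix $L,S,a,b>0$, $C_\alpha>1$ and $C_\beta\ge1$, and let $c_0=\min\{1,LS\log(C_\alpha)/a\}$. Let $d\ge1$, $K\ge2$ and $T\ge1$. For every pointwise or pairwise algorithm there is an instance with i.i.d. contexts and a deterministic calibration satisfying Assumption 2.2 on which, respectively,*
$$\mathbb E[\mathrm{Reg}_{\rm pt}(T)]\ge\frac{c_0}{200}\,\Psi_\rho(T),\qquad\mathbb E[\mathrm{Reg}_{\rm pr}(T)]\ge\frac{c_0}{200}\,\Phi(T,1).$$

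The proof is in Appendix C. Taking $\delta=1/(2T)$ in Theorem 3.2 gives matching bounds in expectation. The two theorems therefore determine the minimax regret, up to logarithms, both in the original model and for oblivious contexts.

*Remark 3.3 (Regret comparison).* Anonymous (2026, Remark 3.2) note that their asymptotic rates do not order the two protocols' bounds at a finite horizon. Since $\Psi_\rho(T)\ge\Phi(T,1)$, comparisons are at least as good as ratings in the minimax sense at every horizon, up to the factors hidden in $\widetilde O$. For $\rho\ge1$ the two protocols are equivalent in this sense.

## 4 CONCLUSION

We have determined the minimax regret of calibrated preference bandits jointly in the dimension, the number of arms and the horizon. Comparisons pay no polynomial price for extreme calibration. Ratings have three regimes, separated by $\rho=1$ and $\rho=1/3$. We leave open a polynomial-time implementation, the exact logarithmic factors, and the sharp dependence on the fixed model parameters.

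## A CONFIDENCE ANALYSIS

### A.1 Fixed designs

A *design* $\mathcal D$ is a deterministic sequence of at most $T$ queries from bin $m$. Its responses are independent of each other and of $G$.

**Lemma A.1.** *For each of the three estimators there are charges $c(\mathcal D,q)\ge0$ with two properties.*

- *The estimator trained on $\mathcal D$ satisfies $\mathbb E\,\mathcal L(q)\le c(\mathcal D,q)+20e^{-\iota}$.*
- *Every design $(q_1,\dots,q_N)$ satisfies $\sum_jc\big((q_1,\dots,q_{j-1}),q_j\big)=O(W)$.*

*Proof.* We start with two general facts.

First, introduce an *ideal law*, under which $G\sim\mathcal N(\lambda\Theta,\lambda I)$ and everything else is unchanged. Let $\mu$ and $\nu$ be the densities of $U$ under the actual and ideal laws. The ideal density of $G$ is proportional to $\varphi_\lambda(g)e^{\langle g,\Theta\rangle}$, and $\Pr(R=r)$ is proportional to $e^{\sum_jr_j(\langle x_j,\Theta\rangle+y_j)}$. Therefore $\nu(u)\propto e^{\langle u,\Theta\rangle}M(u)$. For a query $q=(x,y)$ with logit $s$, this gives
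$$\Lambda_k:=\log\frac{\nu(U-kx)}{\nu(U)}=k(g_k-s).\tag5$$
Appending $q$ to the design changes the densities to
$$\mu^+=\sigma(-s)\mu+\sigma(s)\mu(\cdot-x),\qquad\nu^+=\sigma(-s)\nu+\sigma(s)\nu(\cdot-x).$$
The KL divergence between the two laws of $G$ is $\lambda\|\Theta\|^2/2\le\lambda K/2$.

Second, the Hellinger affinity of $\mathrm{Bernoulli}(\sigma(u))$ and $\mathrm{Bernoulli}(\sigma(v))$ is $\cos\frac{F(u)-F(v)}2$. By Jensen's inequality,
$$\mathrm{kl}(u,v)\ge-2\log\cos\frac{F(u)-F(v)}2\ge\frac{(F(u)-F(v))^2}4.\tag6$$

**Certifier.** Let $\omega=\|\sqrt{\nu(\cdot-x)}-\sqrt\nu\|_{L^2}$. The triangle inequality and translation invariance give $\|\sqrt{\nu(\cdot\mp kx)}-\sqrt\nu\|_{L^2}\le k\omega$. Equivalently,
$$\mathbb E_\nu\big(e^{\Lambda_{\pm k}/2}-1\big)^2\le k^2\omega^2.$$
By (5), the certifier abstains exactly when $\Lambda_k+\Lambda_{-k}<-2$. One of the two terms is then below $-1$. Since $(1-e^{-1/2})^{-2}<7$, Markov's inequality bounds the ideal abstention probability by $14k^2\omega^2$.

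Let $\mathrm{Ent}$ denote differential entropy. KL divergence dominates the squared $L^2$ distance between square roots, so
$$
\begin{aligned}
\mathrm{Ent}(\nu^+)-\mathrm{Ent}(\nu)&=\sigma(-s)\,\mathrm{KL}(\nu\|\nu^+)+\sigma(s)\,\mathrm{KL}(\nu(\cdot-x)\|\nu^+)\\
&\ge\min_{f\in L^2}\Big\{\sigma(-s)\|\sqrt\nu-f\|_{L^2}^2+\sigma(s)\|\sqrt{\nu(\cdot-x)}-f\|_{L^2}^2\Big\}=\sigma'(s)\,\omega^2 .
\end{aligned}
$$
Take $c=14k^2(\mathrm{Ent}(\nu^+)-\mathrm{Ent}(\nu))$. This bounds the ideal expected loss. By Pinsker's inequality and the choice of $\lambda$, the actual and ideal laws are within $e^{-\iota}$ in total variation. This proves the first property.

The charges telescope. The covariance of $U$ is at most $(\lambda+Tm^2/4)I$, and the Gaussian maximizes entropy for a given covariance. The sum of the charges is therefore at most
$$7k^2dK\log\Big(1+\frac{Tm^2}{4\lambda}\Big)=O(dK\iota^3/\eta^2).$$

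**Smoothed predictor.** Put $r(u)=\log\frac{\mu(u-x)}{\mu(u)}$ and $v=\|x\|^2/\lambda\le\eta^2/(16\iota)$. Under the actual law,
$$e^{r(U)}=\mathbb E\Big[\frac{\varphi_\lambda(G-x)}{\varphi_\lambda(G)}\,\Big|\,U\Big]=\mathbb E\big[e^{\langle G,x\rangle/\lambda-v/2}\,\big|\,U\big].$$
For $\gamma\ge1$, both $w^\gamma$ and $w^{-\gamma}$ are convex on $w>0$. Jensen's inequality gives $\mathbb Ee^{\pm\gamma r(U)}\le e^{\gamma(\gamma\mp1)v/2}\le e^{\gamma^2v}$. Taking $\gamma=4\iota/\eta$ yields
$$\Pr\big(|r(U)|>\eta/2\big)\le2e^{-\iota}.\tag7$$

Let $R$ be an independent response to $q$. The map $(U,R)\mapsto(U+Rx,R)$ is a bijection, so the actual and ideal laws of its image have divergence $\mathrm{KL}(\mu\|\nu)$. Given $U+Rx=u$, the logit of $R$ is $s+r(u)$ under the actual law. By (5), under the ideal law it is $g_1(u)$, the value of $g_1$ at $U=u$. The chain rule gives
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu^+\|\nu^+)=\int\mu^+(u)\,\mathrm{kl}\big(s+r(u),g_1(u)\big)\,du.\tag8$$

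Consider a point $u$ with $|r(u)|\le\eta/2$ and $|g_1(u)-s|>\eta$. There $\mu^+(u)\ge e^{-1/2}\mu(u)\ge\mu(u)/2$. Suppose $g_1>s+\eta$; the other case is symmetric. Since $|(\log F')'|\le1/2$,
$$F(s+\tfrac\eta2)-F(s)\le2\big(F(s+\eta)-F(s+\tfrac\eta2)\big).$$
It follows that
$$F(g_1)-F(s)\le3\big(F(g_1)-F(s+\tfrac\eta2)\big)\le3\big(F(g_1)-F(s+r)\big).$$
By (6), the integrand in (8) is at least $\mu(u)\mathcal L(q)/72$ at such a point.

Let $c$ be $72$ times the left side of (8). The loss never exceeds $\pi^2$, so (7) gives $\mathbb E\mathcal L(q)\le c+2\pi^2e^{-\iota}$. The charges telescope to at most $72\lambda K/2=O(Km^2\iota/\eta^2)$.

**Mixture predictor.** Take $c=4\,\mathbb E\,\mathrm{kl}(s,\hat s)$, which bounds the expected loss by (6). By the chain rule, the charges sum to four times the divergence from the true law of the responses to the mixture law. The net has at most $(1+2\sqrt KmT)^{dK}\le e^{dK\iota}$ points. One of them approximates every logit within $1/T$, and $\mathrm{kl}(u,v)\le(u-v)^2/8$. Keeping only that component of the mixture bounds the divergence by $dK\iota+1$. ∎

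### A.2 Proof of Lemma 3.1

Generate all randomness in advance. Give each copy its own vector $G$ and, for each round, its own coin, query-selection variable and uniform variable $\xi\in[0,1]$. If the copy plays $q$, the response is $\mathbf 1\{\xi\le\sigma(s_q)\}$. At most one copy plays in a round, so this reproduces the law of the interaction.

Order all copies as they are called. By induction along this order, the lists reaching a copy are functions of the randomness of earlier copies. A round that has already ended counts as an empty list.

Condition on that earlier randomness. The copy's lists are now deterministic. Its design $\mathcal D_t$ before round $t$ depends only on its own coins and selection variables. These are independent of its $G$ and its variables $\xi$, so Lemma A.1 applies conditionally on $\mathcal D_t$.

*Part 1.* Under the ideal law $\mathbb Ee^{\Lambda_{\pm k}}=1$, so each of $\Lambda_k,\Lambda_{-k}$ exceeds $\iota$ with probability at most $e^{-\iota}$. Suppose neither does and the copy answers. Then $\Lambda_k\ge-2-\Lambda_{-k}$ gives $|\Lambda_k|\le\iota+2$, and (5) gives $|g_k-s|\le\eta$. Take a union bound over at most $TK^2$ queries and return to the actual law. The copy ever answers inaccurately with probability at most $3TK^2e^{-\iota}$.

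*Part 2.* In round $t$, the copy samples each $q\in Q_t$ with probability $p/|Q_t|$, independently of $\mathcal D_t$. Hence
$$p\,\mathbb E\sum_t\frac1{|Q_t|}\sum_{q\in Q_t}c(\mathcal D_t,q)$$
equals the expected total charge of its samples, which is $O(W)$. The copy's list-averaged loss, summed over all rounds that reach it, thus has expectation at most $O(W/p)+20Te^{-\iota}\le C_1W/p$ for an absolute constant $C_1$.

Call the copy *good* if this sum is at most $8C_1W/p$. Given all earlier copies, it is good with probability at least $7/8$. By the Azuma–Hoeffding inequality, at least three quarters of the unit's copies are good, except with probability $e^{-(32\iota+1)/32}\le e^{-\iota}$.

On every reported query, at least half of the copies have loss at least that of the unit. For certifiers this is immediate. For predictors it holds because the unit returns the median and the loss is nondecreasing as the answer moves away from $s_q$ in either direction. So at least a quarter of the copies are both good and have loss at least that of the unit. The unit's loss is therefore at most $4/(32\iota+1)$ times the sum of the good copies' losses. Summing gives the bound $32C_1W/p$.

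*Part 3.* The number of rounds taken is at most the number of successful coins. This is binomial with mean at most $(32\iota+1)np$. By a Chernoff bound, it exceeds twice this value plus $\iota$ with probability at most $e^{-\iota}$.

The total failure probability is at most $(3(32\iota+1)TK^2+2)e^{-\iota}$, which is at most $e^{-\iota/2}$ when $C_0$ is large. ∎

## B REGRET ANALYSIS

Since $\varepsilon\ge n^{-1/2}$, we have $J=O(\iota)$. Bin $m$ thus uses $O(m\iota^3)$ units over all its epochs. For large $C_0$, their failure probabilities sum to at most $\delta/(2m^2)$. Summing over $m$, the conclusions of Lemma 3.1 hold for all units with probability at least $1-\delta$. We work on this event.

In B.1 and B.2, fix an epoch with $\varepsilon<1$ and write $\Phi=\Phi(n,\kappa)=n\varepsilon\ge1$. We drop the round index from scores.

### B.1 Screening

Call a round *regular* if it reaches step 2 of Algorithm 1, the set $\mathcal A_1$ contains an optimal arm, and every query on arms of $\mathcal A_1$ has logit in $[-H,H]$. All rating rounds are regular.

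**Lemma B.1.** *For comparisons, $O(m^4\iota^6\Phi)$ rounds of the epoch are not regular.*

*Proof.* The $O(m\iota)$ screening units take $O(m\iota^2\Phi)$ rounds. Consider the remaining rounds.

*Merging.* Each relative score accumulates at most $B$ errors, each at most $1/(8B)$. Hence, for arms $i,i'$ in the same group,
$$|(o_i-o_{i'})-(s_i-s_{i'})|\le1/4.\tag9$$
This also holds in smoothed mode, where groups are singletons.

Suppose a merging unit sees $N>2m$ roots. Split the score range into $m$ intervals of length at most one. Call an ordered pair of distinct roots *close* if both lie in the same interval. By Cauchy–Schwarz, there are at least $N^2/m-N\ge N^2/(2m)$ close pairs.

If the unit answers at least half of them, some root absorbs at least $N/(4m)$ others. If all $B$ units did so, at most $K(1-\frac1{4m})^B\le1$ roots would remain. So if merging ends with more than $2m$ roots, some unit abstained on more than half of its close pairs. Its average loss in that round is at least $\sigma'(1)/(4m)$. By Lemma 3.1 and (2), the number of such rounds is
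$$O\big(B\cdot m\cdot dK\iota^3B^2/\varepsilon\big)=O(m^4\iota^6\Phi).$$
Exclude these rounds. There are now at most $2m$ leaders in certified mode, and $K$ leaders in smoothed mode.

*Climbing.* Call an answer *accurate* if it is within $1/4$ of the true logit after both are clipped to $[-2,2]$. An inaccurate answer has loss at least $\sigma'(2)/16$. By Lemma 3.1, the number of rounds with an inaccurate answer is
$$O(m\cdot m\cdot dK\iota/\varepsilon)\ \ \text{(certified)},\qquad O(m\cdot K\cdot Km^2\iota/\varepsilon)\ \ \text{(smoothed)}.$$
By (2), both are $O(m^3\iota\Phi)$. Exclude these rounds too.

Each replacement of $j$ now raises $s_j$ by more than $3/4$. There are thus fewer than $4m/3$ replacements, and step 4 returns a set. At that point every leader has score at most $s_j+5/4$, so (9) gives $s^\star\le s_j+3/2$.

Let $i^\star$ be an optimal arm. By (9), $o_{i^\star}\ge o_{\mathrm{ld}(i^\star)}-1/4$ and $s_{\mathrm{ld}(i^\star)}\ge s^\star-1/4\ge s_j-1/4$. The answer for its leader is then at least $-1/2$, so $i^\star\in\mathcal A_1$.

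Finally, every $i\in\mathcal A_1$ has $s_i\ge s_{\mathrm{ld}(i)}-1/2\ge s_j-7/4$. All gaps in $\mathcal A_1$ are at most $13/4<H$, so the round is regular. ∎

### B.2 Regret of one epoch

**Lemma B.2.** *The regret of the epoch is $O(m^5\iota^6\Phi)$.*

*Proof.* By Lemma B.1, rounds that are not regular cost $O(m^5\iota^6\Phi)$.

In a regular round $t$, let $E_{t,\ell}$ be the largest error among the clipped answers at level $\ell$, if that level is completed and this error exceeds $\eta_\ell$. Otherwise let $E_{t,\ell}=0$. Clipping increases neither errors nor losses, because the true logits lie in $[-H,H]$.

Consider a completed level. Its logits equal the scores up to a common shift. If $E_{t,\ell}=0$, the best arm of $\mathcal A_\ell$ survives. Otherwise the arm with the largest answer survives and is within $2E_{t,\ell}$ of the best. In both cases every survivor is within $4\eta_\ell+2E_{t,\ell}$ of the best arm of $\mathcal A_\ell$. Using the bound $2m$ at level one, we obtain for every level $\ell\le J+1$ that is reached
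$$s^\star-s_i\le8m\eta_\ell+2\sum_{\ell'\le J}E_{t,\ell'}\qquad(i\in\mathcal A_\ell).\tag{10}$$
A regular round ends by being taken by a unit, by stalling, or by the final commitment. We first sum the last term of (10) over all regular rounds, and then the term $8m\eta_\ell$ over each kind of ending.

*Large errors.* In certified mode all $E_{t,\ell}$ vanish. In smoothed mode, $F'^2\ge1/\kappa$ on $[-H,H]$, so the average loss of the level-$\ell$ unit in round $t$ is at least $E_{t,\ell}^2/(\kappa K)$. Using $E_{t,\ell}\le E_{t,\ell}^2/\eta_\ell$, Lemma 3.1, $\eta_\ell>\varepsilon/2$ and (2),
$$\sum_tE_{t,\ell}=O\Big(\frac{\kappa K}{\eta_\ell}\cdot\frac{Km^2\iota}{\eta_\ell^2p_\ell}\Big)=O\Big(\frac{m^2\iota\,\kappa K^2}{\varepsilon^3}\Big)=O(m^2\iota\Phi).$$

*Exploration.* The $O(\iota)$ units at level $\ell$ take $O(\iota^2(np_\ell+1))$ rounds. Multiplying by $8m\eta_\ell$ gives $O(m\iota^2\Phi)$.

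*Stalls.* If each of the $\lfloor\log_2K\rfloor+1$ certifier units at level $\ell$ answered at least half of its list, no query would remain. So in a stalled round, one of them has average loss at least $1/(2\kappa)$. Stalls at level $\ell$ therefore cost
$$O\Big(m\eta_\ell\cdot\iota\cdot\kappa\cdot\frac{dK\iota^3}{\eta_\ell^2p_\ell}\Big)=O\Big(\frac{m\iota^4\kappa dK}{\varepsilon}\Big)=O(m\iota^4\Phi).$$

*Final commitments.* These cost at most $8m\eta_{J+1}n\le4m\Phi$.

Summing over the $J=O(\iota)$ levels proves the lemma. ∎

### B.3 Proof of Theorem 3.2

**Summing over epochs.** An epoch with $\varepsilon=1$ costs at most $2mn=2m\Phi(n,\kappa)$. Every epoch started in bin $m$ has nominal length $n\le n_m$, and $\Phi(2n,\kappa)\ge\sqrt2\,\Phi(n,\kappa)$. The epoch bounds therefore sum geometrically, which proves (3).

**Summing over bins.** The function $\Phi$ is nondecreasing in both arguments, and $\Phi(n,c\kappa)\le\sqrt c\,\Phi(n,\kappa)$ for $c\ge1$.

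For comparisons, Assumption 2.2 shows that every visited bin has $m\le1+2LS\log(C_\alpha T)/a$. Also $\Phi(n_m,4e^4)=O(\Phi(T,1))$. This proves the pairwise bound.

For ratings, $LS\rho/a+\rho/b=1$. Hence $h_t\ge u$ implies $\alpha_t\ge\rho u/a$ or $|\beta_t|\ge\rho u/b$. With $C'=C_\alpha+C_\beta$, this gives $n_m\le C'Te^{-\rho(m-1)}$. Every visited bin thus satisfies
$$m\le1+\frac{\log(C'T)}\rho,\qquad\kappa_m=4e^m\le4e\,C'^{1/\rho}(T/n_m)^{1/\rho}.$$
Each term of (3) is $\widetilde O(\Psi_\rho(T))$, and there are logarithmically many terms.

**The explicit form.** Substituting $n=T\kappa^{-\rho}$ gives $\Psi_\rho(T)=\sup_{\kappa\ge1}\min\{f_1,f_2,f_3\}$, where
$$f_1=T\kappa^{-\rho},\qquad f_2=\sqrt{dKT}\,\kappa^{(1-\rho)/2},\qquad f_3=\sqrt K\,T^{3/4}\kappa^{(1-3\rho)/4}.$$
A constraint $f_i(\kappa)\ge v$ bounds $\kappa$ from below when $f_i$ is strictly increasing, and from above when it is strictly decreasing. A constant $f_i$ only requires $v\le f_i(1)$. The supremum is therefore the minimum of the values $f_i(1)$ of the nonincreasing functions and the values at which a strictly increasing function crosses a nonincreasing one.

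With $V_0=(dK)^{\rho/(1+\rho)}T^{1/(1+\rho)}$, the crossings are as follows.

| Crossing | $\kappa^{1+\rho}$ | Value |
|---|---|---|
| $f_1=f_2$ | $T/(dK)$ | $V_0$ |
| $f_2=f_3$ | $T/d^2$ | $V_0(K/d)^{\frac{1-\rho}{2(1+\rho)}}$ |
| $f_1=f_3$ | $T/K^2$ | $V_0(K/d)^{\frac\rho{1+\rho}}$ |

No function increases when $\rho\ge1$. Only $f_2$ increases when $1/3\le\rho<1$. Both $f_2$ and $f_3$ increase when $\rho<1/3$. These three cases give (4). ∎

## C LOWER BOUNDS

Fix an integer $n\in[T]$, taking $n=T$ for comparisons. Put $u=\log(T/n)$ and $\kappa=(T/n)^{1/\rho}$. We show that the first $n$ rounds force regret of order $c_0\Phi(n,\kappa)$.

### C.1 Construction

**Calibration.** Let $\alpha_0=\log(C_\alpha)/a$ and $\bar\alpha=\alpha_0+u/a$. Set $(\alpha_t,\beta_t)=(\bar\alpha,-u/b)$ for $t\le n$, and $(\alpha_t,\beta_t)=(\alpha_0,0)$ afterwards. Assumption 2.2 holds because
$$C_\alpha Te^{-a\alpha_0}=T,\qquad C_\alpha Te^{-a\bar\alpha}=n,\qquad Te^{-b(u/b)}=n .$$

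**Contexts and arms.** Let
$$N=\min\big\{\max\{1,d-1\},\ \lceil\sqrt{n/\kappa}\,\rceil\big\}\le n,\qquad\tau=\frac{c_0}{LS\bar\alpha}\in(0,1].$$
Contexts are i.i.d. uniform on $N$ vectors $z^{(1)},\dots,z^{(N)}$. Arm $i$ is described by $w_i\in[0,1]^N$ with $\|w_i\|\le1$. For $d\ge2$, take
$$z^{(j)}=L\big(\sqrt{1-\tau}\,e_d+\sqrt\tau\,e_j\big),\qquad\theta_i^\star=S\Big(-\sqrt{1-\tau}\,e_d+\sqrt\tau\sum_jw_{ij}e_j\Big).$$
For $d=1$, take $z^{(1)}=L$ and $\theta_i^\star=S(-1+\tau+\tau w_{i1})$.

The norm constraints hold in both cases. In the first $n$ rounds, the score of arm $i$ at context $j$ is
$$-LS\bar\alpha-u/b+c_0+c_0w_{ij}\ \le\ 2-\log\kappa.\tag{11}$$

**Prior.** Draw $(I_1,\dots,I_N)$ uniformly from the elements of $[K]^N$ in which no arm appears more than $\lceil2N/K\rceil$ times. Set $w_{ij}=\Delta\mathbf 1\{I_j=i\}$, where
$$\Delta=\frac1{16}\min\Big\{1,\ \sqrt{K/N},\ \sqrt{\kappa KN/n}\Big\}.$$
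Then $\|w_i\|^2\le3\max\{1,N/K\}\Delta^2\le1$, as required.

### C.2 Proof of Theorem 3.3

Fix $j$. Condition on the context sequence and on $(I_{j'})_{j'\ne j}$. Fewer than $K/2$ arms have reached their limit, so $I_j$ is uniform on a set $\mathcal G$ with $|\mathcal G|>K/2$. In particular $|\mathcal G|\ge2$.

Let $v$ be the number of visits to context $j$ in the first $n$ rounds. Let $X_i$ count the plays of arm $i$ on these visits, with each slot of a pair counting $1/2$. Then $\sum_iX_i=v$, and the regret on these visits is $c_0\Delta(v-X_{I_j})$.

Let $P_i$ be the law of the first $n$ rounds when $I_j=i$. Let $P_0$ be the law when $w_{i'j}=0$ for all arms $i'$. We have $\mathrm{kl}(s,s')\le\frac12(s-s')^2\max\sigma'$, with the maximum taken between $s$ and $s'$.

For ratings, (11) and $\sigma'(s)\le e^s$ show that a play of $i$ at context $j$ contributes at most $e^2\Delta^2/(2\kappa)$ to $\mathrm{KL}(P_0\|P_i)$. For comparisons, $\kappa=1$, and a comparison of $i$ with another arm at context $j$ contributes at most $\Delta^2/8$. No other round contributes. In both protocols the chain rule gives
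$$\mathrm{KL}(P_0\|P_i)\le4\Delta^2\,\mathbb E_0X_i/\kappa .$$
By Pinsker's and Jensen's inequalities,
$$\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\mathbb E_iX_i\le\frac v{|\mathcal G|}+v\sqrt{\frac{2\Delta^2v}{\kappa|\mathcal G|}}\le\frac v2+\frac{2\Delta v^{3/2}}{\sqrt{\kappa K}}.$$
The variable $v$ is binomial with mean $n/N\ge1$. Hence $\mathbb Ev^{3/2}\le(\mathbb Ev^2)^{3/4}\le2(n/N)^{3/2}$. Summing over $j$, the expected regret under the prior is at least
$$c_0\Delta n\Big(\frac12-4\Delta\sqrt{\frac n{\kappa KN}}\Big)\ge\frac{c_0\Delta n}4=\frac{c_0}{64}\min\Big\{n,\ n\sqrt{K/N},\ \sqrt{\kappa KNn}\Big\}.$$

We compare the last minimum with $\Phi(n,\kappa)$.

- If $n<\kappa$, then $N=1$ and $n\sqrt{K/N}\ge n$. If $n\ge\kappa$, then $N\le2\sqrt{n/\kappa}$ and $n\sqrt{K/N}\ge\kappa^{1/4}K^{1/2}n^{3/4}/\sqrt2$.
- Since $N\ge\min\{d/2,\sqrt{n/\kappa}\}$, we have $\sqrt{\kappa KNn}\ge\Phi(n,\kappa)/\sqrt2$.

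So some instance in the support of the prior has expected regret at least $c_0\Phi(n,\kappa)/(64\sqrt2)$. With $n=T$, this proves the pairwise claim.

For ratings, maximize over integers $n\in[T]$. Rounding a real $n\ge1$ down reduces $\Phi(n,(T/n)^{1/\rho})$ by at most a factor of two. Values $n<1$ give less than $n=1$. The expected regret is therefore at least $c_0\Psi_\rho(T)/(128\sqrt2)\ge c_0\Psi_\rho(T)/200$. ∎
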